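# A ONE-HALF LAW FOR PLAN RESPONSE IN FIXED-SUPPORT JKO SCHEMES AT SMALL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the bias caused by an estimated ground geometry can a moving transport plan remove? A recent five-point experiment on Sinkhorn JKO steps found that about half of the frozen-plan bias survives. We show that one half is a sharp limit as the regularization $\varepsilon$ vanishes. Take any fixed finite support, any step below a pinning threshold, and noise and energy that both act on a dominant edge. Then the leading bias in the descent direction is positive and asymptotically at least half of its frozen counterpart. Without ties, a minimum spanning tree gives the limiting ratio explicitly. Both small regularization and fixed support are needed. At every fixed $\varepsilon$, four points realize every real ratio. For smooth models on periodic grids of mesh $o(\sqrt\varepsilon)$ in dimension $d\ge2$, with centered noise in all traceless directions, plan response strictly increases the bias. We also identify batch sizes of order $\varepsilon^{-2}$ at which split-sample correction reverses energy descent.

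## 1 INTRODUCTION

A transport plan that adapts to a noisy cost can offset part of the resulting bias. Anonymous (2026), called *the source* below, measures this effect in Jordan–Kinderlehrer–Otto (JKO) steps by comparing the full update with a control whose plans are frozen at the reference geometry. It proves that the difference can be nonzero on two points. On five points, it observes a full response of 0.519–0.524 times the frozen response in norm. It leaves open how typical this is, and it takes no limit $\varepsilon\to0$. *How far can the cancellation go?*

We establish three results for the source's local response coefficients:

- **A sharp lower bound.** On a fixed finite support, below the pinning threshold and under a nondegeneracy condition, the full descent bias is asymptotically at least half of the frozen one. Generic costs attain the constant when $\tau/\varepsilon\to0$ (Theorems 1–2; Corollary 3).
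- **The boundaries of the law.** At fixed $\varepsilon$, the bias can vanish or change sign (Proposition 4). For smooth models on fine periodic grids in dimension $d\ge2$, centered nondegenerate noise gives amplification. An isotropic example has ratio $1+d/2$ (Theorem 5).
- **A threshold for correction.** With bounded cost noise and a unique, nondegenerate cheapest edge, split-sample correction raises the energy when $B\varepsilon^2$ tends to a positive value below an explicit constant (Proposition 6).

**Relation to existing work.** The frozen control and its coefficients are due to the source. Lavenant et al. (2024) computed the Sinkhorn metric tensor and studied it on two points. Hardion & Lavenant (2025) analyzed the Sinkhorn JKO scheme at fixed $\varepsilon$. Convergence of the tensor as $\varepsilon\to0$ was proved for moving atoms with fixed weights by Mordant & Xu (2026), and for a class of densities by Xu (2026). These convergence results keep the cost fixed. Plan response requires two cost derivatives, and our endpoint results also need the nonlinear step.

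Several ingredients have precedents. Mordant & Xu observed that spectral-gap estimates fail for separated atoms and used edge flows instead. Hyperbolic-sine fluxes appear in the gradient structures of Mielke et al. (2014). Lemma 8 is a graph instance of the weight-independent projection bounds of Stewart (1989). The limiting expression in (10) is a diagonal counterpart of the cost Hessian of Peyré et al. (2026).

## 2 The Response Coefficients and the Variational Model

For a symmetric cost $C$ and positive probability vectors $u,a$, put

$$T_C(u,a)=\min_{\pi\in\Pi(u,a)}\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|u\otimes a),\qquad S_C(u,a)=T_C(u,a)-\tfrac12T_C(u,u)-\tfrac12T_C(a,a).$$

Let $C(g)$ be a smooth family and $C^\star=C(g^\star)$. The frozen control evaluates all three terms with their optimal plans at $C^\star$, separately for each candidate $u$. By the envelope theorem, it is the linearization in the cost:

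$$S^{\rm fr}_C=S_{C^\star}+D_CS_{C^\star}[C-C^\star].\tag{1}$$

The updates $\mathsf R^{\rm full}_\tau(g)$ and $\mathsf R^{\rm fr}_\tau(g)$ are local minimizers of $F(u)+S(u,a)/(2\tau)$ with the respective penalties.

**Bias coefficients.** An estimator from $B$ observations has leading bias $\beta/B$ and leading covariance $\Sigma/B$. Write $\Sigma=\sum_rh_rh_r^\top$. The coefficient of $B^{-1}$ in the mean endpoint is

$$b_\tau^{\bullet}=D_g\mathsf R^\bullet_\tau[\beta]+\tfrac12\sum_rD_g^2\mathsf R^\bullet_\tau[h_r,h_r],\qquad\bullet\in\{\mathrm{full},\mathrm{fr}\}.\tag{2}$$

The velocity coefficient $b_v^\bullet$ is the same expression for the field $v=-A^{-1}\nabla F$, where $A=\frac12\nabla^2_{uu}S|_{u=a}$. At fixed $\varepsilon$ with $A\succ0$, we have $b^\bullet_\tau/\tau\to b_v^\bullet$ as $\tau\downarrow0$ (source, Appendix B.6). *Plan response* is $b^{\rm full}-b^{\rm fr}$.

**Descent bias.** Put $f=-\nabla F(a)$ and $\mathcal D^\bullet=f\cdot b^\bullet$, with subscript $\tau$ or $v$. A positive value means that noise increases the mean progress along the linearized energy.

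## 3 Plan Response on a Fixed Support

Here $u$ ranges over the open simplex on $n$ points. An edge is a pair $e=(i,j)$ with $i<j$. Its incidence vector $\iota_e$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. For a vector write $\phi_e=\phi_i-\phi_j$, and for a symmetric matrix write $H_e=H_{ij}$.

**Assumption 1** (Fixed data and a subthreshold step)**.** The state $a>0$, the family $C(g)$, the coefficients $\beta,\Sigma$, and the energy $F\in C^4$ do not depend on $\varepsilon$ or $\tau$. The costs have zero diagonal. The step satisfies $0<\tau\le\tau_0$, where $2\tau_0|f_e|<C^\star_e$ for every edge.

We call the last condition the pinning threshold, because it makes $a$ a strict local minimizer of the unregularized step. It imposes no relation between $\tau$ and $\varepsilon$. Define

$$\lambda=\frac{2\tau}\varepsilon,\quad\alpha_e=\lambda f_e,\quad w_e=2\sqrt{a_ia_j}\,e^{-C_e^\star/\varepsilon},\quad J_e=w_e\sinh\alpha_e,\quad c_e=w_e\cosh\alpha_e.\tag{3}$$

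Thus $J_e$ is a flux and $c_e$ a conductance. Put $\delta=\max_ec_e$, $\ell=\min(1,\lambda)$, and $L=\sum_ec_e\iota_e\iota_e^\top$. Conductances can differ by exponential factors, so we measure zero-sum vectors relative to them:

$$\|\sigma\|_c=\min\Big\{\max_e|m_e|/c_e:\ \sigma=\sum_em_e\iota_e\Big\}.$$

Let $H^r=D_gC[h_r]$, and let $\nu_e=\sum_r(H^r_e)^2$ be the noise variance on $e$. Define $y^r$, up to a constant, by

$$Ly^r=\sum_eJ_eH^r_e\,\iota_e.\tag{4}$$

The error scale is $\omega=\varepsilon$ in general. If $C(g)$ is affine and $\beta=0$, it is $\omega=e^{-\gamma/\varepsilon}$ for some $\gamma>0$.

**Theorem 1** (Endpoint response at small regularization)**.** *Under Assumption 1, for all sufficiently small $\varepsilon$ and all $\tau\in(0,\tau_0]$, the objective at $g^\star$ has a nondegenerate local minimizer within $O(\ell\delta)$ of $a$. The full and frozen branches through it satisfy*

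$$\begin{aligned}2\varepsilon^2b_\tau^{\rm full}&=\sum_e\nu_eJ_e\,\iota_e+O(\omega\ell),\\2\varepsilon^2b_\tau^{\rm fr}&=\sum_{r,e}\big[2c_eH^r_ey^r_e-J_e(y^r_e)^2\big]\iota_e+O(\omega\ell).\end{aligned}\tag{5}$$

*The remainders are in $\|\cdot\|_c$, with constants independent of $\varepsilon$ and $\tau$.*

Estimator bias and curvature of $C(g)$ enter only the remainder. The leading terms therefore do not depend on the chart in which the noise is centered.

## 4 A Sharp Limit on Cancellation

Call an edge *active* if $\nu_ef_e\ne0$, and *dominant* if $c_e\ge\delta/2$.

**Theorem 2** (One-half bound)**.** *In the setting of Theorem 1,*

$$2\mathcal D_\tau^{\rm full}-\mathcal D_\tau^{\rm fr}\ge-O(\omega\ell\delta/\varepsilon^2).\tag{6}$$

*If some dominant edge is active, then for sufficiently small $\varepsilon$, uniformly in $\tau$,*

$$\mathcal D_\tau^{\rm full}>0,\qquad\mathcal D_\tau^{\rm fr}\le(2+O(\omega))\,\mathcal D_\tau^{\rm full}.\tag{7}$$

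*Statement (7) also holds for the velocity coefficients, with dominance defined by $c_e=w_e$.*

These are signed inequalities. They allow tied costs, correlated noise, and nonconvex energies.

A single edge with a small step shows where the constant comes from. Adding $\varepsilon x$ to its cost multiplies the flux by $e^{-x}$. By (1), the control replaces the resistance factor $e^x$ by $1+x$, so its flux is multiplied by $(1+x)^{-1}$. The second derivatives at zero are $1$ and $2$. Theorem 2 shows that neither cycles in the graph nor larger subthreshold steps can push the ratio lower.

### 4.1 When the bound is attained

**Corollary 3** (Spanning-tree law)**.** *Under Assumption 1, fix $\bar\tau\in[0,\tau_0]$. Suppose the reduced costs $C^\star_e-2\bar\tau|f_e|$ have a unique minimum spanning tree. For an active tree edge $e=(i,j)$, let $V_e$ be the component containing $i$ after deleting $e$. As $\varepsilon\to0$, uniformly for $\tau$ near $\bar\tau$, the biases of the mass in $V_e$ satisfy*

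$$b^{\rm full}_\tau(V_e)=\frac{\nu_eJ_e}{2\varepsilon^2}(1+O(\omega)),\qquad\frac{b_\tau^{\rm full}(V_e)}{b_\tau^{\rm fr}(V_e)}=\frac1{1+\operatorname{sech}^2(2\tau f_e/\varepsilon)}+O(\omega).\tag{8}$$

*If $e$ is also the unique edge of least reduced cost, then $\mathcal D^{\rm full}_\tau/\mathcal D^{\rm fr}_\tau$ has the same expansion.*

The ratio tends to $1/2$ when $\tau/\varepsilon\to0$, so Theorem 2 is sharp. At fixed $\tau$ it tends to $1$. The small-step and small-regularization limits of the ratio therefore do not commute.

**The five-point experiment.** The source's Appendix E.4 uses $2\tau/\varepsilon=1$ and $f=(-0.2,-0.1,0,0.1,0.2)$. Its costs exceed $0.34$, so the step is below threshold. Its support and metric give this tree:

| Tree edge | $C^\star_e$ | $\lvert\alpha_e\rvert$ | Leading ratio in (8) |
|---|---|---|---|
| (3,5) | 0.345 | 0.2 | 0.510 |
| (1,5) | 0.456 | 0.4 | 0.539 |
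| (3,4) | 0.487 | 0.1 | 0.502 |
| (1,2) | 0.568 | 0.1 | 0.502 |

The reported norm ratios, 0.519–0.524, lie between the values for the two cheapest edges. Nothing is fitted. The comparison is illustrative, since we have not evaluated the remainder at $\varepsilon=0.1$.

### 4.2 Why the regularization must be small

**Proposition 4** (Every ratio occurs on four points)**.** *Fix any $\varepsilon>0$ and $\varrho\in\mathbb R$. On the support $\{0,1\}^2$ with uniform weights, there are a linear energy, a Mahalanobis metric of trace two, and centered traceless metric noise such that*

$$b_v^{\rm full}=\varrho\,b_v^{\rm fr},\qquad b_v^{\rm fr}\ne0.\tag{9}$$

Plan response can thus remove the whole leading bias or reverse it. The metric and noise here depend on $\varepsilon$, so the required smallness of $\varepsilon$ in Theorem 2 must depend on the data. The proof also shows that the activity condition in (7) cannot be dropped.

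## 5 From Cancellation to Amplification

To approach Wasserstein geometry, the support must be refined as $\varepsilon$ decreases. For odd $N$, let $X_N$ be the grid of mesh $1/N$ on the torus $\mathbb T^d$. Use the cost $C_G(x,x')=z^\top Gz$, where $z\in(-\frac12,\frac12)^d$ represents $x-x'$.

Let $\rho_\theta$ be a smooth finite-dimensional family of positive probability densities, and give $x\in X_N$ weight proportional to $\rho_\theta(x)$. Fix a state $\rho=\rho_\theta$ at which the derivatives $\partial_{\theta_i}\rho_\theta$ are linearly independent. Gradients and coefficients now refer to $\theta$. The ground parameter is $G$, with reference $G^\star\succ0$ and noise directions $h_r$.

The source's Theorem 3 states that, for positive tensors and these affine costs,

$$b_v^{\rm full}-b_v^{\rm fr}=\tfrac12A^{-1}QA^{-1}\nabla F,\qquad Q=\sum_rD_G^2A[h_r,h_r].$$

**Theorem 5** (Amplification on fine grids)**.** *Let $\varepsilon\to0$ with $\varepsilon N^2\to\infty$. Then $A$ converges to a positive definite matrix. For a model tangent $\sigma$, solve $-\operatorname{div}(\rho\mathbf v)=\sigma$ with $\mathbf v=(G^\star)^{-1}\nabla\phi$. Then*

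$$Q(\sigma,\sigma)\longrightarrow-2\sum_r\min_{\zeta\in H^1(\mathbb T^d)}\int\rho\,|h_r\mathbf v-\nabla\zeta|^2_{(G^\star)^{-1}}.\tag{10}$$

*Suppose $d\ge2$ and the span of the $h_r$ contains all traceless symmetric matrices. Then the limit is negative definite. If also $\beta=0$, then eventually, for every energy with $\nabla F\ne0$,*

$$\mathcal D_v^{\rm full}>\mathcal D_v^{\rm fr}\ge0.$$

*For $\rho_\theta=1+\theta\cos(2\pi\xi\cdot x)$ at $\theta=0$, with $\xi\in\mathbb Z^d\setminus\{0\}$, $G^\star=I$, and centered isotropic traceless noise, the ratio $\mathcal D_v^{\rm full}/\mathcal D_v^{\rm fr}$ tends to $1+d/2$.*

In the plane, plan response therefore halves the velocity bias in the setting of Corollary 3 and doubles it in this example.

## 6 What Response Correction Requires

Return to a fixed support, state, and energy. Let $v^\star$ be the population velocity and $\bar v_B$ the mean plug-in velocity. The source's split-sample correction has mean velocity $\bar v^{\rm RC}_B=2\bar v_B-\bar v_{B/2}$.

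**Proposition 6** (Reversal of descent)**.** *Let the estimated cost be $C^\star+B^{-1}\sum_{b=1}^BZ^{(b)}$. The $Z^{(b)}$ are i.i.d., centered, symmetric, and zero on the diagonal, with $|Z_e|\le C^\star_e-\gamma$ for some $\gamma>0$. Suppose $C^\star$ has a unique cheapest edge $e$, with $f_e\ne0$ and $\nu=\operatorname{Var}Z_e>0$. If $\varepsilon\to0$ and $B\varepsilon^2\to\kappa\in(0,\infty)$ through even $B$, then*

$$\bar v_B=mv^\star+o(\|v^\star\|),\qquad\bar v_B^{\rm RC}=(2m-m^2)v^\star+o(\|v^\star\|),\qquad m=e^{\nu/(2\kappa)}.\tag{11}$$

*For $\kappa>\nu/(2\log2)$, correction eventually reduces the velocity bias. For $\kappa<\nu/(2\log2)$, it eventually increases that bias, and $\nabla F\cdot\bar v_B^{\rm RC}>0$.*

The reversal occurs although the cost estimate is consistent and each of the three solves is a descent step.

**Scope and remaining uncertainty.** The results concern local branches and responses at a given state, not whole trajectories. The constants in Sections 3–4 depend on the fixed data, including the support size. Steps above the pinning threshold and grids with $\varepsilon N^2$ of order one are not covered.

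## 7 Conclusion

On a fixed support, with small regularization, subthreshold steps, and an active dominant edge, at least half of the frozen descent bias asymptotically survives plan adaptation. The constant is optimal, and the spanning-tree formula is consistent with the source's measurement. The cancellation does not persist for the fine-grid models of Theorem 5, where plan response adds to the bias.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain all proofs. The table evaluates (8) on the source's stated configuration. No simulations were run.

## A Edge Fluxes and Endpoint Response

Potentials and gradients are taken modulo constants, with norm $|\psi|=\max_e|\psi_e|$. Products and quotients of vectors are entrywise.

### A.1 Two estimates that are uniform in the conductances

**Lemma 7** (Flux representation)**.** *Fix a real potential $\psi^0$, and define $c_e,\delta$ by (3) with $\alpha_e=\psi^0_e$. Let $\Omega$ consist of complex pairs $(x,\psi)$, where $x$ is symmetric with zero diagonal, $\max_e|x_e|<2$, and $|\psi-\psi^0|<2$. If $\delta$ is sufficiently small, there are holomorphic functions $R_e=O(\delta c_e)$ on $\Omega$ with two properties.*

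*First, $R_e(x,0)=0$ whenever $(x,0)\in\Omega$. Second, for real arguments,*

$$U(x,\psi)=a+\sum_e\big[w_ee^{-x_e}\sinh\psi_e+R_e(x,\psi)\big]\iota_e$$

*is a positive probability vector with $\nabla_uS_{C^\star+\varepsilon x}(U,a)=\varepsilon\psi$. The constants depend only on $a$.*

*Proof.* Put $k_{ij}=\exp(-C^\star_{ij}/\varepsilon-x_{ij})$ and $k'_{ij}=k_{ij}e^{\psi_i-\psi_j}$. Both matrices have unit diagonal, and their entries on an edge $e$ are $O(c_e)$. Consider the equation for $s$ given by

$$k'q=ks,\qquad q=a/(k'^\top s).\tag{12}$$

At $k=k'=I$ it reads $a/s-s=0$, with solution $\sqrt a$ and derivative $-2I$. The holomorphic implicit-function theorem in the entries of $(k,k')$ gives a locally unique solution with $s,q=\sqrt a+O(\delta)$. It is real and positive for real arguments.

The matrix $\pi_{ij}=s_ik'_{ij}q_j$ has column sums $a$ and row sums $U:=s\,(ks)$. It is a diagonal scaling of $k$, so it is the optimal plan for $(U,a)$. Likewise, $s_ik_{ij}s_j$ is optimal for $(U,U)$. Marginal gradients of $T$ are its dual potentials (Feydy et al., 2019). Hence

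$$\nabla_uS(U,a)=\varepsilon\log(se^\psi/U)-\varepsilon\log(s/U)=\varepsilon\psi.$$

Subtracting the marginals gives $U-a=\sum_e(\pi_{ij}-\pi_{ji})\iota_e$. On $\Omega$,

$$\pi_{ij}-\pi_{ji}=k_{ij}\big(e^{\psi_e}s_iq_j-e^{-\psi_e}s_jq_i\big)=w_ee^{-x_e}\sinh\psi_e+O(\delta c_e).$$

At $\psi=0$, the solution of $s\,(ks)=a$ near $\sqrt a$ also solves (12). Uniqueness gives $q=s$, so $\pi$ is symmetric and $R_e=0$. □

**Lemma 8** (Inverse Laplacian)**.** *For any positive conductances and real $\phi$, $|\phi|\le(n-1)\|L\phi\|_c$.*

*Proof.* Write $L\phi=\sum_em_e\iota_e$ with $|m_e|\le Mc_e$. Consider a gap of size $\Delta$ between consecutive values of $\phi$. Let $V$ be the vertices above it and $\partial V$ the edges leaving $V$. Summing over $V$ gives

$$\Delta\sum_{e\in\partial V}c_e\le\sum_{e\in\partial V}c_e|\phi_e|=(L\phi)(V)\le M\sum_{e\in\partial V}c_e.$$

Each of the at most $n-1$ gaps is therefore at most $M$. □

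### A.2 Proof of Theorem 1

Take $\psi^0=\lambda f$. Assumption 1 gives $\delta\le e^{-\gamma_0/\varepsilon}$ for a fixed $\gamma_0>0$. Thus $\eta=\delta/\varepsilon$ is exponentially small, and $\delta+\lambda\delta=O(\eta)$. We measure potentials in $|\cdot|$ and zero-sum vectors in $\|\cdot\|_c$. The Euclidean norm of a zero-sum vector $\sigma$ is $O(\delta\|\sigma\|_c)$.

**Derivatives of the flux.** Fix a cost direction $H$ and write $U(t,\psi)$ for $U(tH,\psi)$. By Lemma 7 and Cauchy's estimates, all derivatives of $U$ of orders one to three are $O(1)$ at $t=0$, $|\psi-\psi^0|\le1$. At $(0,\psi^0)$,

$$\begin{aligned}U_t&=-\sum_eJ_eH_e\iota_e+O(\delta\ell),&U_{tt}&=\sum_eJ_eH_e^2\iota_e+O(\delta\ell),\\U_\psi&=L+O(\delta),&U_{t\psi}[\phi]&=-\sum_ec_eH_e\phi_e\iota_e+O(\delta|\phi|),\\U-a&=\sum_eJ_e\iota_e+O(\delta\ell),&U_{\psi\psi}[\phi,\phi]&=\sum_eJ_e\phi_e^2\iota_e+O(\delta|\phi|^2).\end{aligned}\tag{13}$$

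To obtain the factors $\ell$ when $|\psi^0|\le1$, integrate from $\psi=0$, where $R_e$ and its $t$-derivatives vanish. When $|\psi^0|>1$, we have $\lambda>1/|f|$, so $\ell$ is bounded below.

Also $|J_e|=c_e|\tanh\alpha_e|=O(\ell c_e)$. It follows that $U-a$, $U_t$, and $U_{tt}$ are $O(\ell)$ throughout the ball $|\psi-\psi^0|\le\ell$ at $t=0$.

**The reference endpoint.** Put $E(t,\psi)=\lambda[\nabla F(U(t,\psi))-\nabla F(a)]$. On this ball, the derivatives of $E$ through order two are $O(\eta)$. Moreover, $E$, $E_t$, and $E_{tt}$ are $O(\eta\ell)$. By Lemma 7, $U(t,\psi)$ is stationary for the full objective when

$$\psi=\psi^0-E(t,\psi).\tag{14}$$

At $t=0$, the right side is a contraction of the ball. Its fixed point is $\psi^\star=\psi^0+O(\eta\ell)$. Hence (13) also holds at $\psi^\star$, with $\eta$ replacing $\delta$. Lemma 8 and a Neumann series give $U_\psi^{-1}=O(1)$ there.

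Let $\Psi(t,u)=\varepsilon^{-1}\nabla_uS_{C^\star+\varepsilon tH}(u,a)$. Differentiating $\Psi(t,U(t,\psi))=\psi$ gives

$$\Psi_u=U_\psi^{-1},\qquad\Psi_t=-U_\psi^{-1}U_t.\tag{15}$$

In particular, $U_\psi$ is symmetric. The segment from $L$ to $U_\psi$ consists of invertible symmetric maps, so $U_\psi$ is positive definite. Its Euclidean norm is $O(\delta)$, and $\lambda\delta\to0$. The outer Hessian $\nabla^2F+\lambda^{-1}U_\psi^{-1}$ is therefore positive definite. Thus $U(0,\psi^\star)$ is a nondegenerate local minimizer, and both branches exist.

**The full branch.** Differentiating (14) at $t=0$ gives $\psi',\psi''=O(\eta\ell)$. Consequently,

$$u'_{\rm full}=O(\ell),\qquad u''_{\rm full}=U_{tt}+O(\eta\ell)=\sum_eJ_eH_e^2\iota_e+O(\eta\ell).\tag{16}$$

**The frozen branch.** Write $u=U(0,\chi)$ and set $Y(\chi)=(U_\psi^{-1}U_t)(0,\chi)$. By (1) and (15), frozen stationarity is

$$\chi=\psi^0+tY(\chi)-E(0,\chi).$$

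Let $y$ solve (4) with direction $H$. At $\psi^\star$, Lemma 8 and (13) give

$$y=O(\ell),\qquad Y=-y+O(\eta\ell),\qquad DY=U_\psi^{-1}\big(U_{t\psi}-U_{\psi\psi}[Y,\cdot]\big)=O(1).$$

Differentiating stationarity gives $\chi'=Y+O(\eta\ell)$ and $\chi''=2DY[Y]+O(\eta\ell)$. Hence

$$\begin{aligned}u''_{\rm fr}&=U_{\psi\psi}[\chi',\chi']+U_\psi\chi''=2U_{t\psi}[Y]-U_{\psi\psi}[Y,Y]+O(\eta\ell)\\&=\sum_e(2c_eH_ey_e-J_ey_e^2)\iota_e+O(\eta\ell).\end{aligned}\tag{17}$$

**Returning to $g$.** Both endpoints depend on $g$ through $x=(C(g)-C^\star)/\varepsilon$. By (1), their first derivatives agree. Put $H^0=D_gC[\beta]+\frac12\sum_rD_g^2C[h_r,h_r]$. The chain rule in (2) gives

$$2\varepsilon^2b^\bullet_\tau=2\varepsilon D_x\mathsf R^\bullet_\tau[H^0]+\sum_rD_x^2\mathsf R^\bullet_\tau[H^r,H^r].$$

The first term is $O(\varepsilon\ell)$ by (16), and it vanishes for affine costs with $\beta=0$. Equations (16)–(17) prove (5). □

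### A.3 Proof of Theorem 2

Pair (5) with $f$. The remainders become $O(\omega\ell\delta)$. Fix a noise direction and suppress $r$. Its contribution to the leading term of $2\varepsilon^2\lambda(2\mathcal D^{\rm full}_\tau-\mathcal D^{\rm fr}_\tau)$ is

$$\sum_e\alpha_e\big(2J_eH_e^2-2c_eH_ey_e+J_ey_e^2\big).$$

Individual terms can be negative. However, pairing (4) with $y$ gives $\sum_e(c_ey_e^2-J_eH_ey_e)=0$. Adding twice this identity turns the contribution into $\sum_ew_e\,q_{\alpha_e}(H_e,y_e)$, where

$$q_\alpha(H,y)=2\alpha\sinh\alpha\,H^2-2(\alpha\cosh\alpha+\sinh\alpha)Hy+(\alpha\sinh\alpha+2\cosh\alpha)y^2.$$

The diagonal coefficients are nonnegative. The determinant is

$$2\alpha^2\sinh^2\alpha-(\alpha\cosh\alpha-\sinh\alpha)^2.$$

It is even in $\alpha$. For $\alpha\ge0$, the inequalities $\tanh\alpha\le\alpha$ and $\alpha e^{-\alpha}\le\sinh\alpha$ give

$$0\le\alpha\cosh\alpha-\sinh\alpha\le\alpha\sinh\alpha.$$

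Thus every $q_\alpha$ is positive semidefinite, which proves (6).

Next,

$$2\varepsilon^2\mathcal D^{\rm full}_\tau=\sum_e\nu_ec_ef_e\tanh(\lambda f_e)+O(\omega\ell\delta).$$

All summands are nonnegative. An active dominant edge contributes at least a fixed positive multiple of $\ell\delta$, because there are finitely many edges. Together with (6), this proves (7). For velocities, divide by $\tau$ and let $\tau\downarrow0$ in these uniform estimates. □

### A.4 Proof of Corollary 3

Uniqueness of the tree implies that every other edge $e'$ crossing $\partial V_e$ has strictly larger reduced cost. After decreasing $\gamma$ if necessary, $c_{e'}=O(\omega c_e)$ uniformly for $\tau$ near $\bar\tau$. In particular, $|\sigma(V_e)|=O(c_e\|\sigma\|_c)$.

Sum (4) over $V_e$. Since $y^r=O(\ell)$, we obtain

$$y^r_e=H^r_e\tanh\alpha_e+O(\omega\ell).$$

Summing (5) over $V_e$ now gives

$$2\varepsilon^2b_\tau^{\rm full}(V_e)=\nu_eJ_e+O(\omega\ell c_e),\qquad2\varepsilon^2b_\tau^{\rm fr}(V_e)=\nu_eJ_e(2-\tanh^2\alpha_e)+O(\omega\ell c_e).$$

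Activity makes $|\nu_eJ_e|$ comparable to $\ell c_e$, which proves (8). If $e$ alone has least reduced cost, then $c_{e'}=O(\omega c_e)$ for every $e'\ne e$. Pairing (5) with $f$ then gives the last assertion. □

### A.5 Proof of Proposition 6

Every realized edge cost is at least $\gamma$. Apply Lemma 7 to the realized cost, with $\psi^0=0$ and weights $\hat w_e$. Its constants depend only on $a$, and $\delta\le e^{-\gamma/\varepsilon}$. As in (15), $A=\frac\varepsilon2U_\psi^{-1}\succ0$. Uniformly over realizations, Cauchy's estimate gives

$$v=\frac2\varepsilon\sum_{e'}\hat w_{e'}\big(f_{e'}+O(e^{-\gamma/\varepsilon})\big)\iota_{e'}.$$

The noise is bounded and $B\varepsilon\to\infty$. Therefore

$$\log\frac{\mathbb E\hat w_{e'}}{w_{e'}}=B\log\mathbb Ee^{-Z_{e'}/(B\varepsilon)}=\frac{\operatorname{Var}Z_{e'}}{2B\varepsilon^2}+O(B^{-2}\varepsilon^{-3})\longrightarrow\frac{\operatorname{Var}Z_{e'}}{2\kappa}.$$

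Since $w_{e'}/w_e\to0$ for $e'\ne e$, the plug-in multiplier tends to $m$. At batch size $B/2$ it tends to $m^2$. This proves (11).

The limiting relative biases are $m-1$ and $(m-1)^2$. The second exceeds the first exactly when $m>2$, which is also when $2m-m^2<0$. Finally, $f\cdot v^\star$ is positive and comparable to $\|v^\star\|$, so the energy derivative has the stated sign. □

## B The Local Tensor and the Four-Point Example

### B.1 The tensor formula

Let $\pi$ be the optimal self-plan of $a$, and let $K=\operatorname{diag}(a)^{-1}\pi$. The formula of Lavenant et al. (2024) is

$$A(\sigma,\sigma)=\frac\varepsilon2\big\langle\sigma/a,\ K(I-K^2)^{-1}(\sigma/a)\big\rangle_{L^2(a)},\tag{18}$$

with the inverse taken on functions of mean zero.

On a finite support, it holds for any finite symmetric cost. Indeed, linearize (12) at $\psi=0$, and let $\zeta$ be the variation of $\log s$. This gives $(I-K^2)\dot\psi=K(I+K)\zeta$. Linearizing $u=s\,(ks)$ gives $\sigma/a=(I+K)\zeta$. Now use $A(\sigma,\sigma)=\frac\varepsilon2\sigma\cdot\dot\psi$. The inverse exists because all entries of $K$ are positive.

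### B.2 Proof of Proposition 4

Take

$$G=\begin{pmatrix}1+b&t\\t&1-b\end{pmatrix},\qquad b^2+t^2<1.$$

Let $\chi$ equal $1$ on $(0,0),(1,1)$ and $-1$ on the other two points. Set $F(u)=-\chi\cdot u$. The Gaussian kernel is positive definite, so (18) gives $A\succ0$.

The two side entries in each kernel row sum to $p=2e^{-1/\varepsilon}\cosh(b/\varepsilon)$. The entries across the two diagonals of the square are $r_\pm=e^{-(2\pm2t)/\varepsilon}$. By central symmetry, the self-scaling takes values $s_\pm$ on $\{\chi=\pm1\}$, and

$$s_\pm^2(1+r_\pm)+s_+s_-p=\tfrac14.$$

Thus both quantities $s_\pm^2(1+r_\pm)$ equal $s_+s_-\sqrt{(1+r_+)(1+r_-)}$. It follows that

$$K\chi=\frac{1-\vartheta}{1+\vartheta}\chi,\qquad\vartheta=\frac{p}{\sqrt{(1+r_+)(1+r_-)}}=\frac{\cosh(b/\varepsilon)}{\sqrt{\cosh^2(1/\varepsilon)+\sinh^2(t/\varepsilon)}}.$$

By (18), the full velocity is $M(b,t)\chi$, where $M=2\vartheta/[\varepsilon(1-\vartheta^2)]$. Since $\chi$ is an eigenvector of $A$ for every $G$, the frozen velocity is $\chi$ divided by the linearization of $1/M$.

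Choose the reference $(b,0)$ with $0<b<1$. Use independent centered noise in $b$ and $t$, with variance coefficients $\Sigma_b,\Sigma_t$. At the reference $M_t=0$, so

$$b_v^{\rm full}=\tfrac12(\Sigma_bM_{bb}+\Sigma_tM_{tt})\chi,\qquad b_v^{\rm fr}=\Sigma_b\frac{M_b^2}M\chi.$$

The explicit formula gives $M_b>0$ and $M_{tt}<0$. As $b\downarrow0$, $M_b\to0$, while $M$ and $M_{bb}$ have positive limits. Choose $b$ with $MM_{bb}/(2M_b^2)>\varrho$, and set $\Sigma_b=1$. The ratio decreases affinely to $-\infty$ with $\Sigma_t$, so it equals $\varrho$ for some $\Sigma_t>0$. □

If instead $\Sigma_b=0$ and $\Sigma_t=1$, then $\mathcal D^{\rm full}_v<0=\mathcal D_v^{\rm fr}$ for every $\varepsilon$. No edge is active in this case.

## C The Fine-Grid Limit

We bound the tensor on a fixed complex neighborhood of $G^\star$ and identify its limit for real $G$. Convergence of its ground derivatives then follows.

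### C.1 A uniform holomorphic bound

Use the normalized counting measure on $X_N$, with bilinear pairing $\langle\cdot,\cdot\rangle$. Let $\rho_N,\sigma_N$ be the densities of the discrete state and tangent. They converge uniformly to $\rho,\sigma$, and $\sigma_N$ has mean zero.

Let $p_G(z)\propto e^{-z^\top Gz/\varepsilon}$ have sum one on $X_N$, and let $P$ be convolution with $p_G$. Allow complex symmetric $G$ with $\|G-G^\star\|<r_0$, where $r_0$ is small and fixed.

**Kernel estimates.** After rescaling by $\sqrt\varepsilon$, the kernel sums are Gaussian Riemann sums with vanishing mesh and growing domain. The inequality $|e^z-1|\le|z|e^{|z|}$, applied to the kernel and its normalizer, gives

$$|p_G-p_{G^\star}|=O(r_0)\,p_{G^\star/2},\qquad p_{G^\star}=O(1)\,p_{G^\star/2}.\tag{19}$$

For fixed real $G\succ0$, we have $(2/\varepsilon)\sum_zp_G(z)zz^\top\to G^{-1}$. Absolute moments of order $k$ are $O(\varepsilon^{k/2})$.

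For integer frequencies $|\xi|_\infty<N/2$, Poisson summation gives $\hat p_G(\xi)=e^{-\pi^2\varepsilon\xi^\top G^{-1}\xi}+o(1)$ uniformly. The aliased terms vanish because $\varepsilon N^2\to\infty$, and the truncated tail vanishes because $\varepsilon\to0$. For small $\varepsilon|\xi|^2$, use instead Taylor's formula with the second and fourth moments. Eventually, for $G\in\{G^\star,G^\star/2\}$,

$$\hat p_G\ge-\tfrac14,\qquad1-\hat p_G(\xi)\asymp\min(1,\varepsilon|\xi|^2).\tag{20}$$

By (19), for small $r_0$, we also have $|1+\hat p_G|\ge\frac12$ and $|\hat p_G|\le2$ throughout the complex ball.

**Self-scaling.** Work in the Banach algebra with norm $\sum_\xi|\hat\phi(\xi)|$, which dominates the supremum norm. Restriction to the grid does not increase this norm. Hence $s_0=\sqrt{\rho_N}$ and $1/s_0$ are bounded in it. Translation by $z$ changes $s_0$ by $O(|z|)$, so $e_0=(P-I)s_0=O(\sqrt\varepsilon)$.

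For $s=s_0+\zeta$, the equation $s\,Ps=\rho_N$ is equivalent to

$$\zeta=-(I+P)^{-1}\big[e_0+s_0^{-1}\zeta(e_0+P\zeta)\big].$$

This map is a contraction on a ball of radius $O(\sqrt\varepsilon)$, uniformly in $G$. Its fixed point is holomorphic in $G$. For real $G$, $s$ is positive, and $N^{-d}s(x)p_G(x-x')s(x')$ is the optimal self-plan.

**The tensor.** Define $L^\pm\phi=\rho_N\phi\pm sP(s\phi)$. Partial fractions in (18) give

$$A_G(\sigma,\sigma)=\frac\varepsilon4\langle\sigma_N,(L^-)^{-1}\sigma_N\rangle-\frac\varepsilon4\langle\sigma_N,(L^+)^{-1}\sigma_N\rangle.\tag{21}$$

On $L^2$, $L^+=s_0(I+P)s_0+O(\sqrt\varepsilon)$ has a bounded inverse. The second term is therefore $O(\varepsilon)$.

The operator $L^-$ maps into functions of mean zero, and

$$\langle\bar\phi,L^-\phi\rangle=\frac1{2N^d}\sum_{x,z}s(x)s(x+z)p_G(z)\,|\phi(x+z)-\phi(x)|^2.\tag{22}$$

By (19), each weight differs from $s_0(x)s_0(x+z)p_{G^\star}(z)$ by $O(r_0+\sqrt\varepsilon)p_{G^\star/2}(z)$. By (20), the Dirichlet forms of $p_{G^\star}$ and $p_{G^\star/2}$ are comparable. For small $r_0$, the real part of (22) is consequently at least a fixed positive multiple of $\varepsilon\|\phi\|_2^2$ on mean-zero functions.

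Thus $\varepsilon(L^-)^{-1}$ is bounded on that subspace. Formula (21) is holomorphic and uniformly bounded on the complex ball.

### C.2 Proof of Theorem 5

**Convergence.** Fix real $G$ in the ball. Let $L_0$ be the operator with quadratic form (22) after replacing $s$ by $s_0$. The forms of $L_0$ and $L^-$ agree up to a factor $1+O(\sqrt\varepsilon)$, and so do their inverses.

Let $\phi$ be a smooth solution of $-\operatorname{div}(\rho G^{-1}\nabla\phi)=\sigma$. Taylor expansion, evenness of $p_G$, and the moment estimates give, uniformly in $x$,

$$\frac4\varepsilon L_0\phi(x)=\frac4\varepsilon\sum_zp_G(z)s_0(x)s_0(x+z)[\phi(x)-\phi(x+z)]=\sigma_N(x)+o(1).$$

Since $\varepsilon L_0^{-1}$ is bounded on mean-zero functions, (21) converges to

$$A^0_G(\sigma,\sigma)=\int\sigma\phi=\min\Big\{\int\rho\,\mathbf w^\top G\mathbf w:\ -\operatorname{div}(\rho\mathbf w)=\sigma\Big\}.$$

This form is positive definite. Real matrices form a uniqueness set in the complex ball. Montel's theorem and polarization therefore give convergence of all $G$-derivatives of $A_G$ at $G^\star$.

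**Curvature.** In the last minimum, put $G=G^\star+th$ and $\mathbf w=\mathbf v+t\mathbf z$, where $\operatorname{div}(\rho\mathbf z)=0$. The coefficient of $t^2$ is

$$\min_{\mathbf z}\int\rho\,(2\mathbf z^\top h\mathbf v+\mathbf z^\top G^\star\mathbf z)=-\min_\zeta\int\rho\,|h\mathbf v-\nabla\zeta|^2_{(G^\star)^{-1}}.$$

The equality holds because, for the inner product $\int\rho\,\mathbf z^\top G^\star\mathbf z'$, the orthogonal complement of the admissible fields consists of the fields $(G^\star)^{-1}\nabla\zeta$. This proves (10).

**Strict sign.** Suppose the limit vanishes for some $\sigma\ne0$. By linearity, $h(G^\star)^{-1}\nabla\phi$ is then a gradient for every traceless symmetric $h$. Choose $\xi\ne0$ with $\hat\phi(\xi)\ne0$. Then $h(G^\star)^{-1}\xi$ must be parallel to $\xi$ for all such $h$. This is impossible when $d\ge2$, since traceless symmetric matrices send a given nonzero vector to every vector in $\mathbb R^d$.

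Hence $Q\prec0$ eventually. With $v=-A^{-1}\nabla F\ne0$ and $\beta=0$, differentiating the inverse of the affine frozen tensor gives

$$\mathcal D_v^{\rm fr}=\sum_r(D_GA[h_r]v)^\top A^{-1}(D_GA[h_r]v)\ge0.$$

The source's identity gives $\mathcal D_v^{\rm full}-\mathcal D_v^{\rm fr}=-\tfrac12v^\top Qv>0$.

**The isotropic example.** Put $\mathbf n=\xi/|\xi|$. The scalar $1/A^0_G$ is proportional to $\mathbf n^\top G^{-1}\mathbf n$. The limiting ratio is therefore

$$\frac{\sum_r|h_r\mathbf n|^2}{\sum_r(\mathbf n^\top h_r\mathbf n)^2}.$$

Take the $h_r$ to be a Frobenius-orthonormal basis of traceless symmetric matrices. The denominator is $\|\mathbf n\mathbf n^\top-I/d\|_F^2=1-1/d$. Each of the $d-1$ directions orthogonal to $\mathbf n$ adds $1/2$ to this value in the numerator. The ratio is $1+d/2$. □
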